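# A SHORT PROOF OF PROHOROV'S THEOREM FOR NONMEASURABLE MAPS, WITH AN APPLICATION TO THE CONVOLUTION THEOREM

Claude

*Autonomous unpublished manuscript*

AMS Subject Classifications: Primary 60B10, 28A33; Secondary 62G20.

Key Words and Phrases: convolution theorem, Helly's theorem, measurable cover, net convergence, outer expectation, Prohorov's theorem, weak convergence.

## ABSTRACT

Van der Vaart and Wellner extended Prohorov's theorem to nonmeasurable maps with values in a metric space. We deduce their theorem from Helly's selection theorem on $[0,1]$ and one inequality. The maps are assumed to be asymptotically tight, and asymptotically measurable for a family of bounded continuous functions that separates points. The same argument covers sequences and nets. As an application, we give a short proof of their convolution theorem for regular estimators of differentiable, Banach space valued parameters under local asymptotic normality.

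**Outline**

0. Introduction
1. Weak Convergence
2. A Convolution Theorem
3. Proofs for Section 1

## 0. Introduction

In the weak convergence theory of Hoffmann-Jørgensen and Dudley, the maps $X_n$ into a metric space $M$ need not have Borel laws. A compactness proof must therefore settle two questions:

**Question A:** Where does a candidate for the limit law come from?

**Question B:** Why does measurability information about a few test functions give convergence for all of them?

The extended Prohorov theorem of van der Vaart and Wellner (1989, theorems 1.1 and 1.3) answers both. It is the main theorem of that paper, and their statistical applications rest on it. Their proof constructs the functional $T(f)=\lim E^*f(X_{n'})$ on $C_b(M)$. Its existence comes from separability of $C(K)$, Tietze's theorem and diagonalization, or from Tychonov's theorem in the case of nets. Asymptotic measurability is next extended to all of $C_b(M)$, which makes $T$ linear. The theorems of Dini and Daniell–Stone then produce a measure, and a last step shows that it is tight. The corollaries also need the Stone–Weierstrass theorem. The standard treatment, van der Vaart and Wellner (1996, theorem 1.3.9 and lemma 1.3.13), follows this plan and is the simplest earlier proof known to us.

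Our proof constructs no functional. We choose countably many test functions $h_j$ and replace each $h_j(X_n)$ by a measurable majorant. The result is an ordinary random element of a cube, so Helly's theorem answers question A. One upper bound for $\limsup E^*f(X_n)$ does the rest: for $f=1$ it shows that the limit is tight, and for $f$ and $1-f$ it answers question B. The steps that extend asymptotic measurability and verify linearity and continuity of $T$ disappear. The portmanteau and Stone–Weierstrass theorems are not needed either.

The ingredients have a history. Mapping into a cube is a classical route to Prohorov's theorem for Borel laws; see Parthasarathy (1967, section II.6) and the short proof of Chin (2019). The use of a continuous injection, inverted on a $\sigma$-compact set, follows Jakubowski (1997; 2026, lemma 3.10). Abuzaid (2025) gives an elementary coupling proof for asymptotically tight Borel laws. All of these arguments start from measures on $M$. For nonmeasurable maps, Berti and Rigo (2004) characterize weak convergence through finitely additive measures. Measurable majorants are used as in Dudley and Philipp (1983). We also borrow Lebesgue's space-filling curve and the Pasch–Hausdorff Lipschitz envelope. Our contribution is to take majorants coordinatewise *before* selecting a limit, and to return to $M$ by a single inequality.

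Section 1 states the theorem and its corollaries. Section 2 applies it to the convolution theorem of van der Vaart and Wellner (1989); their asymptotic minimax theorem is not treated here. The proof of the main theorem is in section 3, which can be read directly after section 1.

## 1. Weak Convergence

### 1.1. Definitions and basic results

Let $(M,d)$ be any metric space, and let $C_b(M)$ denote its bounded continuous real functions. Let $X_n:\Omega_n\to M$ be arbitrary maps on probability spaces $(\Omega_n,\mathcal A_n,P_n)$. In sections 1 and 3 the index $n$ runs through the positive integers or through any directed set. In the second case, read "net" and "subnet" for "sequence" and "subsequence".

For a bounded real function $U$ on a probability space, put
$$E^*U=\inf\{EV: V\ge U,\ V\text{ measurable}\},\qquad E_*U=-E^*(-U).$$
Then $E^*$ is monotone and subadditive, $E_*\le E^*$, and $P^*(A)=E^*1_A$ is the usual outer probability. If $0\le U\le1$, there are measurable $U_*$ and $U^*$ with
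$$0\le U_*\le U\le U^*\le 1\ \text{ everywhere},\qquad EU_*=E_*U,\qquad EU^*=E^*U. \tag{1}$$
For $U^*$, take the pointwise infimum of a minimizing sequence of majorants, truncated at $1$. Then put $U_*=1-(1-U)^*$.

**Definition 1.1.** For a Borel measurable $X_0$, write $X_n\Rightarrow X_0$ if $E^*f(X_n)\to Ef(X_0)$ for all $f\in C_b(M)$. Call $X_0$ *tight* if $\sup_K P(X_0\in K)=1$, where $K$ runs through the compact sets.

**Definition 1.2.** The sequence $\{X_n\}$ is *(asymptotically) tight* if for each $\varepsilon>0$ some compact $K$ satisfies
$$\limsup_n P_n^*(X_n\notin K^\delta)\le\varepsilon\quad\text{for all }\delta>0, \tag{2}$$
where $K^\delta=\{x:d(x,K)<\delta\}$.

By compactness, every open set containing $K$ contains some $K^\delta$. So (2) holds with any such open set in place of $K^\delta$.

The only compactness theorem for measures that we assume is the following.

**Helly's theorem.** *Every sequence of Borel probability measures on $[0,1]$ has a subsequence converging weakly to a Borel probability measure on $[0,1]$.*

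See Billingsley (1995, section 25). The weak topology on these measures is metrizable, by Lévy's metric, so the statement holds for nets as well.

Let $Q=[0,1]^{\mathbb N}$, with metric $\rho(y,z)=\sum_j2^{-j}|y_j-z_j|$. A space-filling curve carries Helly's theorem over to $Q$.

**Lemma 1.1.** *Every sequence of Borel random elements of $Q$ has a subsequence that converges in law.*

### 1.2. Prohorov's theorem

**Theorem 1.1.** (Extended Prohorov theorem, for sequences and nets). *Let $\mathcal H\subset C_b(M)$, and suppose that:*

*(i) $\{X_n\}$ is tight.*

*(ii) $\mathcal H$ separates the points of $M$.*

*(iii) $E^*h(X_n)-E_*h(X_n)\to0$ for each $h\in\mathcal H$.*

*Then some subsequence satisfies $X_{n'}\Rightarrow X_0$, with $X_0$ Borel measurable and tight.*

**Remark 1.1.** This contains theorems 1.1 and 1.3 of van der Vaart and Wellner (1989). In place of (ii), they assume that each $f\in C_b(M)$ with $\|f\|_\infty\le1$ can be approximated uniformly on each compact set by members of $\mathcal H$ of norm at most $2$. Given $x\ne y$, approximate $f=1\wedge(d(\cdot,x)/d(x,y))$ within $1/3$ on $\{x,y\}$. The approximant separates $x$ from $y$, so (ii) holds.

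We claim no novelty for the weaker hypothesis (ii). It can also be reached through lemma 1.3.13 of van der Vaart and Wellner (1996), by passing to the algebra generated by $\mathcal H$. It is convenient because their corollaries 1.1–1.3 and 1.7 follow with no approximation argument.

**Corollary 1.1.** *Let $X_n:\Omega_n\to M$ and $X_n':\Omega_n\to M'$ converge weakly to tight limits in the metric spaces $M$ and $M'$. Then a subsequence of $(X_n,X_n')$ converges weakly to a tight limit with these marginal laws.*

**Corollary 1.2.** *If $M=\ell^\infty(F)$, $\{X_n\}$ is tight, and every coordinate $X_n(t)$, $t\in F$, is measurable, then a subsequence converges weakly to a tight limit.*

**Corollary 1.3.** *Let $\mathcal A$ be a $\sigma$-field on $M$ such that the $\mathcal A$-measurable members of $C_b(M)$ separate points. If $\{X_n\}$ is tight and each $X_n$ is $\mathcal A_n$–$\mathcal A$ measurable, then a subsequence converges weakly to a tight limit.*

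## 2. A Convolution Theorem

In this section $n=1,2,\dots$. Let $H$ be a linear subspace of a real Hilbert space, and let $P_{n,h}$, $h\in H$, be probability measures on $(\Omega_n,\mathcal A_n)$. Assume local asymptotic normality: the likelihood ratios $L_{n,h}=dP_{n,h}/dP_{n,0}$ satisfy
$$\log L_{n,h}=\Delta_{n,h}-\tfrac12\|h\|^2+o_{P_{n,0}}(1), \tag{1}$$
where the $\Delta_{n,h}$ are measurable and, under $P_{n,0}$,
$$(\Delta_{n,h_1},\dots,\Delta_{n,h_p})\Rightarrow N_p\big(0,(\langle h_j,h_k\rangle)\big)\quad\text{for all }h_1,\dots,h_p\in H. \tag{2}$$

Let $B$ be a real Banach space. Suppose that the $B$-valued parameters $\nu_n$ satisfy
$$R_n\big(\nu_n(P_{n,h})-\nu_n(P_{n,0})\big)\to\dot\nu h,\qquad h\in H, \tag{3}$$
for linear maps $R_n:B\to B$ and a continuous linear $\dot\nu:H\to B$. Extend $\dot\nu$ continuously to $\overline H$. For $b\in B^*$, define $v_b=\dot\nu^Tb\in\overline H$ by $\langle v_b,h\rangle=b\dot\nu h$.

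Arbitrary maps $T_n:\Omega_n\to B$ are *regular* if there is one tight Borel $Z$ such that
$$R_n\big(T_n-\nu_n(P_{n,h})\big)\Rightarrow Z\quad\text{under }P_{n,h},\text{ for every }h\in H. \tag{4}$$

**Theorem 2.1.** (Convolution theorem of van der Vaart and Wellner). *Under (1)–(4) there are tight Borel random elements $Z_0$ and $W$ of $B$ such that:*

*A. $Z_0\in\overline{\dot\nu(H)}$ almost surely.*

*B. $Z_0+W$ has the law of $Z$.*

*C. $Z_0$ and $W$ are independent.*

*D. $bZ_0\sim N(0,\|v_b\|^2)$ for all $b\in B^*$.*

Step (1) below is a form of Le Cam's third lemma. Step (3) is Bickel's analytic continuation argument (see Roussas (1972)), which the original proof also uses. Step (4) adapts the sign reversal familiar from the theorem of Itô and Nisio (1968). It replaces the second compactness argument of the original proof.

**Proof of theorem 2.1.** **(1). A change of measure.** Put $Z_n=R_n(T_n-\nu_n(P_{n,0}))$. Let $h_1,h_2,\dots$ be a finite or infinite orthonormal sequence in $H$, with closed span $H_0\subset\overline H$. By (2), $(\Delta_{n,h_j})_j$ converges in law, in the product topology, to a sequence $(N_j)$ of independent standard normal variables. Corollary 1.1 gives a subsequence along which
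$$(Z_n,(\Delta_{n,h_j})_j)\Rightarrow(Z,(N_j)_j)\quad\text{under }P_{n,0}.$$
Set $\Delta_h=\sum_j\langle h,h_j\rangle N_j$. We claim that for $h\in H_0$ and bounded Borel $f$,
$$Ef(Z+\dot\nu h)=Ef(Z)e^{\Delta_h-\|h\|^2/2}. \tag{a}$$

First let $h$ be a finite linear combination of the $h_j$, and let $f:B\to[0,1]$ be Lipschitz. By (1) and (2),
$$\log L_{n,h}=\sum_j\langle h,h_j\rangle\Delta_{n,h_j}-\tfrac12\|h\|^2+o_{P_{n,0}}(1).$$
For $c>0$, every measurable $V\ge f(Z_n)$ satisfies $E_{n,h}V\ge E_{n,0}V(L_{n,h}\wedge c)$. Hence
$$E^*_{n,h}f(Z_n)\ge E^*_{n,0}\big[f(Z_n)(L_{n,h}\wedge c)\big].$$
The left side tends to $Ef(Z+\dot\nu h)$, by (3), (4) and the Lipschitz property. Along the subsequence, the right side tends to $Ef(Z)(e^{\Delta_h-\|h\|^2/2}\wedge c)$. Letting $c\to\infty$ gives "$\ge$" in (a). The same inequality for $1-f$ forces equality, because the exponential has mean $1$.

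Scheffé's lemma extends this equality to all $h\in H_0$. Bounded Lipschitz functions determine finite Borel measures, so (a) follows.

**(2). Choice of $H_0$.** Since $Z$ is tight, we may take its values in a closed separable subspace $B_0$. Any given $h\in H$ belongs to some $H_0$, and (a) then gives $Z+\dot\nu h\in B_0$ almost surely. Thus $\dot\nu(\overline H)\subset B_0$.

Choose $b_1,b_2,\dots\in B^*$ separating the points of $B_0$, and let $H_1$ be the closed span of the $v_{b_j}$. If $h\in\overline H$ is orthogonal to $H_1$, then $\dot\nu h=0$, so $h$ is orthogonal to every $v_b$. Hence $H_1$ contains every $v_b$. As $H_1$ is separable, we can carry out step (1) with $H_0\supset H_1$, and we do so.

**(3). Independence.** In (a), take $f(x)=e^{ibx}$ and replace $h$ by $th$. Both sides extend to entire functions of $t$, and $t=i$ gives
$$Ee^{ibZ+i\Delta_h}=Ee^{ibZ}\,e^{-\langle v_b,h\rangle-\|h\|^2/2}.$$
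Put $W_b=bZ-\Delta_{v_b}$ and replace $h$ by $h-v_b$. Then
$$Ee^{iW_b+i\Delta_h}=\big(Ee^{ibZ}\,e^{\|v_b\|^2/2}\big)\,e^{-\|h\|^2/2}.$$
The processes $(W_b)_{b\in B^*}$ and $(\Delta_h)_{h\in H_0}$ are linear in their indices, so this factorization shows that they are independent.

**(4). Construction of $Z_0$.** Orthonormalize $v_{b_1},v_{b_2},\dots$ to obtain $e_1,e_2,\dots$, with $e_j=0$ when $v_{b_j}$ lies in the span of its predecessors. Put $G_k=\sum_{j\le k}\Delta_{e_j}\dot\nu e_j$. Fix $k<l$ and write $G=G_l-G_k$. In the expansion
$$bZ=W_b+\sum_j\langle v_b,e_j\rangle\Delta_{e_j},$$
reversing the signs of the terms with $k<j\le l$ preserves the law and produces $b(Z-2G)$. This holds for every $b$, and $B_0$ is separable, so $Z-2G$ has the law of $Z$.

Given $\varepsilon>0$, choose a compact $K\subset B_0$ with $P(Z\notin K)\le\varepsilon$. The compact set $\{x\in K-K:\|x\|\ge\varepsilon\}$ is covered by the open sets $\{b_j\ne0\}$, hence by those with $j\le p$ for some $p$. If $k\ge p$, then $b_1G=\dots=b_pG=0$. In that case $\|2G\|<\varepsilon$ whenever $Z$ and $Z-2G$ both lie in $K$. Therefore
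$$P(\|2(G_l-G_k)\|\ge\varepsilon)\le2\varepsilon\qquad\text{for }l>k\ge p.$$

Thus $G_k$ converges in probability to some $Z_0$ in $B_0$, and A holds. Also $bZ_0=\Delta_{v_b}$ almost surely, which gives D. Put $W=Z-Z_0$, so that B holds and $bW=W_b$ almost surely. The functionals $b$ generate the Borel $\sigma$-field of $B_0$, so step (3) gives C. Both $Z_0$ and $W$ are tight, because $B_0$ is complete and separable. □

## 3. Proofs for Section 1

**Proof of lemma 1.1.** Write the points of the Cantor set as $t=\sum_i2a_i3^{-i}$ with $a_i\in\{0,1\}$, and fix a bijection $\beta:\mathbb N^2\to\mathbb N$. The formulas $\pi_j(t)=\sum_k2^{-k}a_{\beta(j,k)}$ map the Cantor set continuously onto $Q$. Linear interpolation across the gaps gives a continuous surjection $\pi:[0,1]\to Q$.

Its right inverse $\sigma(y)=\min\pi^{-1}\{y\}$ is Borel, because $\{\sigma\le t\}=\pi([0,t])$ is compact. Given random elements $Y_n$ of $Q$, Helly's theorem provides a subsequence with $\sigma(Y_{n'})\Rightarrow U$. Then $Y_{n'}=\pi(\sigma(Y_{n'}))\Rightarrow\pi(U)$. □

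**Proof of theorem 1.1.** For $m=1,2,\dots$, choose a nonempty compact $K_m$ satisfying (1.2) with $\varepsilon=1/m$. Put $S=\bigcup_mK_m$.

**(1). The candidate limit.** The separable metric space $\{(x,x')\in S^2:x\ne x'\}$ is covered by the open sets $\{h(x)\neq h(x')\}$, $h\in\mathcal H$, and hence by countably many of them. So there are $h_1,h_2,\dots\in C_b(M)$ that satisfy (iii) and separate the points of $S$; a finite list may be padded with constants. After increasing affine changes, which preserve (iii), we have $0\le h_j\le1$. The map
$$\phi=(h_1,h_2,\dots):M\to Q$$
is continuous, and it is injective on $S$. Using (1.1), define the measurable maps
$$Y_n=\big(h_j(X_n)^*\big)_{j\ge1},\qquad D_n=\sum_j2^{-j}\big(h_j(X_n)^*-h_j(X_n)_*\big).$$
Then
$$\rho(\phi(X_n),Y_n)\le D_n\qquad\text{and}\qquad ED_n\to0. \tag{a}$$
The limit holds because each term of $ED_n$ tends to $0$ by (iii), while the terms beyond the $J$th add up to at most $2^{-J}$. By lemma 1.1, pass to a subsequence along which $Y_n\Rightarrow Y$.

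Let $\psi:Q\to M$ equal the inverse of $\phi|_S$ on $\phi(S)$, and be constant elsewhere. It is Borel: $\phi(S)$ is $\sigma$-compact, and so is $\psi^{-1}(F)\cap\phi(S)=\bigcup_m\phi(F\cap K_m)$ for closed $F$. Set $X_0=\psi(Y)$.

**(2). The inequality.** For every continuous $f:M\to[0,1]$ and every $m$,
$$\limsup_nE^*f(X_n)\le E\big[f(X_0)\,1\{Y\in\phi(K_m)\}\big]+\frac1m. \tag{b}$$

To prove this, define for $r=1,2,\dots$
$$g_r(y)=\max_{x\in K_m}\big(f(x)-r\rho(\phi(x),y)\big)^+,\qquad y\in Q.$$
This function is $r$-Lipschitz, takes values in $[0,1]$, and satisfies $g_r\circ\phi\ge f$ on $K_m$. So the open set $O=\{f<g_r\circ\phi+1/r\}$ contains $K_m$. By (a), everywhere on $\Omega_n$,
$$f(X_n)\le g_r(Y_n)+rD_n+\frac1r+1\{X_n\notin O\}.$$
Take outer expectations and use $Y_n\Rightarrow Y$, (a) and tightness:
$$\limsup_nE^*f(X_n)\le Eg_r(Y)+\frac1r+\frac1m. \tag{c}$$

Now let $r\to\infty$. Only points $x\in K_m$ with $\rho(\phi(x),y)\le1/r$ can contribute to $g_r(y)$. If $y\notin\phi(K_m)$, there are eventually no such points. If $y\in\phi(K_m)$, they include $\psi(y)$ and shrink to it, since the continuous injection $\phi$ is a homeomorphism on the compact set $K_m$. Thus $g_r(y)\to f(\psi(y))1\{y\in\phi(K_m)\}$, and bounded convergence turns (c) into (b).

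**(3). Conclusion.** For $f=1$, (b) gives
$$P(X_0\in K_m)\ge P(Y\in\phi(K_m))\ge1-\frac1m,$$
so $X_0$ is tight. For general $f$, drop the indicator in (b) and let $m\to\infty$. Doing this for both $f$ and $1-f$ yields
$$Ef(X_0)\le\liminf_nE_*f(X_n)\le\limsup_nE^*f(X_n)\le Ef(X_0).$$
Hence $E^*f(X_n)\to Ef(X_0)$. An increasing affine change extends this to every $f\in C_b(M)$. □

**Proof of corollary 1.1.** Let $X_n\Rightarrow X_0$ with $X_0$ tight. For nonempty compact $K$, the function $f=1\wedge(d(\cdot,K)/\delta)$ gives
$$\limsup_nP_n^*(X_n\notin K^\delta)\le Ef(X_0)\le P(X_0\notin K).$$
So $\{X_n\}$ is tight, and likewise $\{X_n'\}$. In the maximum metric, $(K\times K')^\delta=K^\delta\times K'^{\delta}$, so the pairs are tight by subadditivity.

Let $\mathcal H$ consist of the bounded continuous functions on $M\times M'$ that depend on one coordinate only. It separates points, and marginal convergence applied to $h$ and $-h$ gives (iii). Theorem 1.1 provides a joint limit, and the same test functions identify its marginals. □

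**Proof of corollary 1.2.** Apply theorem 1.1 with $\mathcal H=\{z\mapsto\arctan z(t):t\in F\}$. Each $h(X_n)$ is measurable, so (iii) holds. □

**Proof of corollary 1.3.** Let $\mathcal H$ be the set of $\mathcal A$-measurable members of $C_b(M)$. Again each $h(X_n)$ is measurable, and theorem 1.1 applies. □
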